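\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[a4paper,textwidth=15.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{Neuronized Priors for Graph-Structured Sparsity:\\ Optimal Rates and the Expander Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial or network information is often brought into Bayesian variable selection by passing a correlated Gaussian vector through an activation function. We determine when this improves the posterior contraction rate. If $s$ nonzero coefficients form $g$ clusters in a bounded-degree graph on $p$ predictors, the optimal squared error is $(s+g\log p)/n$, against $s\log p/n$ without the graph. On grids, we give a latent Gaussian prior whose posterior attains the optimal rate adaptively, and we show that sparse Ising priors on the square grid cannot. For general graphs we prove a dichotomy. Among sparse latent Gaussian priors with a nugget, some prior lowers the cost per coefficient to $o(\log p)$ if and only if the graph contains no small-set expander at a polynomial scale. The negative half holds for every such covariance matrix, every monotone activation function, and every hyper-prior on the threshold and the weights. In particular, on sparse random networks these priors have the same worst-case rate as priors that ignore the network.
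\end{abstract}

\section{Introduction}

Let the response follow the linear model
\begin{equation}\label{eq:model}
y=X\theta+\epsilon,\qquad \epsilon\sim N(0,I_n),
\end{equation}
where the $p$ columns of $X$ are indexed by the vertices of a known graph $G$, such as a voxel grid or a gene network. Write $\Theta(s,g)$ for the vectors that vanish outside some set of at most $s$ vertices with at most $g$ connected components. Sparsity alone permits a squared error of order $s\log p/n$, which spike-and-slab posteriors attain \citep{csv}. When $G$ has bounded degree, there are only $e^{O(s+g\log p)}$ such vertex sets, and the error drops to
\begin{equation}\label{eq:minimax}
(s+g\log p)/n
\end{equation}
\citep{hzm,his}. For an orthogonal design, a connected graph and $s\le p^{1-c}$, this rate is minimax, because $\Theta(s,g)$ contains an $s$-dimensional subspace and all $g$-sparse vectors. The benefit of the graph is therefore the removal of the factor $\log p$ from $s$.

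Priors that weight each support by its complexity attain rates of this kind \citep{gvz}, but applications rely mostly on two other families. One places an Ising model on the inclusion indicators \citep{lz}. The other transforms a latent Gaussian field. Examples are the structured spike-and-slab priors of \citet{ea} and \citet{avwh}, the soft-thresholded Gaussian process of \citet{krs}, and the thresholded graph Laplacian prior of \citet{cky}. The last two papers prove posterior consistency. To our knowledge, no result shows that a latent Gaussian prior attains \eqref{eq:minimax}, or that it cannot. The rates of \citet{lls} concern a different structure, namely coefficients that are constant on clusters.

\citet{sl} unified the standard shrinkage priors by writing each coefficient as an activated Gaussian variable times a weight. Their theory treats independent latent variables and the rate $s\log p/n$. They close by proposing correlated latent variables as a route to structured sparsity that avoids dependent indicators. We study this proposal in the following form.

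\begin{defn}[Graph neuronized prior]\label{def:prior}
Let $\alpha\sim N(0,\Sigma)$ with $\Sigma_{vv}\le1$ for all $v$, and let $w_1,\dots,w_p$ be i.i.d.\ and independent of $\alpha$. A graph neuronized prior is the law of
\[
\theta_v=T(\alpha_v-\alpha_0)\,w_v,\qquad v=1,\dots,p,
\]
where every sublevel set of $|T|$ is an interval. The function $T$, the threshold $\alpha_0$ and the law of the weights may be drawn from any hyper-prior that is independent of $\alpha$.
\end{defn}

The definition covers all monotone activations, two-sided thresholds, and the ReLU, Lasso, horseshoe and Cauchy activations of \citet{sl}. Our results are of three kinds.

\begin{itemize}
\item {\it Optimality on grids.} A multiscale field gives a posterior that contracts at the rate \eqref{eq:minimax}, with no knowledge of $s$ or $g$ and no condition on signal strength. With a tempered likelihood, the usual exponential covariance does so exactly when its range is at least of order $\log p$. Sparse Ising priors on the square grid stay at $s\log p/n$.
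\item {\it An obstruction on networks.} Suppose $G$ contains a small-set expander, and a fixed share of the latent variance is short-range. Then no sparse graph neuronized prior improves on $s\log p/n$.
\item {\it A characterization.} There is no other obstruction. On every bounded-degree graph without such an expander, a covariance built from random partitions lowers the cost per coefficient to $o(\log p)$.
\end{itemize}

Section~\ref{sec:mass} reduces contraction to the prior mass of supports. Section~\ref{sec:grid} treats grids, Section~\ref{sec:graphs} treats general graphs, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Materials.

\section{Posterior Contraction and the Prior Mass of Supports}\label{sec:mass}

\subsection{Setting}

For $\beta\in(0,1]$ and a maximal model size $K\le p$, let
\[
\Pi_\beta(d\theta\mid y)\propto \exp\{-\beta\norm{y-X\theta}^2/2\}\,1\{\norm\theta_0\le K\}\,\Pi(d\theta).
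\]
The ordinary posterior has $\beta=1$. A tempered posterior, with fixed $\beta<1$, uses a working noise variance larger than the true one. Taking $K=p$ removes the truncation.

\medskip
\noindent{\bf Regularity conditions.} For constants $\kappa>0$ and $A\ge1$:

\noindent(A1) Columns: $\norm{X_v}^2\le n$ for all $v$.

\noindent(A2) Sparse eigenvalues: $\norm{Xu}^2\ge\kappa n\norm u^2$ whenever $\norm u_0\le2K$.

\noindent(A3) Sparsity of the prior: $\Pi(\norm{X\theta}^2\le A\log p,\ \norm\theta_0\le K)\ge p^{-A}$.
\medskip

Upper bounds use (A1) and (A2), and lower bounds use (A1) and (A3). We say that the posterior \emph{has rate} $r(s,g)$ if there is a constant $C$ such that, for all large $p$ and all $1\le g\le s\le K$,
\[
\sup_{\theta_0\in\Theta(s,g)}\E_{\theta_0}\Pi_\beta\big(n\norm{\theta-\theta_0}^2>Cr(s,g)\mid y\big)\le1/p .
\]
We say that it \emph{misses $\theta_0$ by $r$} if $\E_{\theta_0}\Pi_\beta(n\norm{\theta-\theta_0}^2\le r\mid y)\le1/p$.

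The upper bounds are attained by \emph{threshold priors}. These have $T=1_{(0,\infty)}$ and Laplace weights of scale $\tau/\sqrt n$, with $\tau\ge1$. The support of $\theta$ is then $E=\{v:\alpha_v>\alpha_0\}$, and we write $\pi(S)=P(E=S)$. Our thresholds satisfy $\alpha_0\ge6\sqrt{\log p}$, so (A3) holds.

\subsection{Two reductions}

The first lemma adapts arguments of \citet{bpy} for $\beta<1$ and of \citet{walker} for $\beta=1$. It holds for any distribution $\pi$ on supports, combined with the Laplace weights above.

\begin{lemma}\label{lem:upper}
Assume {\rm(A1)} and {\rm(A2)}. There is a constant $C_\kappa\ge1$ with the following property. Suppose that $\beta<1$, or that $\beta=1$ and
\begin{equation}\label{eq:W}
\sum_S\big\{\pi(S)(C_\kappa/\tau)^{|S|}\big\}^{1/2}\le3 .
\end{equation}
If $\pi(S)\ge e^{-D(s,g)}$ for all nonempty $S$ with at most $s$ vertices and $g$ components, then the posterior has rate $D(s,g)+s\log(e\tau)+\log p$.
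\end{lemma}

On any bounded-degree graph, the choice $\pi(S)\propto\exp\{-C(|S|+g(S)\log p)\}$, where $g(S)$ counts components, satisfies \eqref{eq:W} for large $C$ and so attains \eqref{eq:minimax}. The lower bounds below thus reflect the form of the prior. They rest on the next lemma, a version of the prior mass argument of \citet{castillo}. Let $E_t=\{v:|\theta_v|>t\}$.

\begin{lemma}\label{lem:lower}
Assume {\rm(A1)} and {\rm(A3)}, and let $D\ge64A\log p$. Suppose a nonempty set $S$ satisfies
\begin{equation}\label{eq:small}
\Pi\big(|E_t\,\triangle\,S|\le|S|/4\big)\le e^{-D}\qquad\text{for every }t>0 .
\end{equation}
Then, for every $\beta\in(0,1]$, the posterior misses some $\theta_0$ supported on $S$ by $D/256$.
\end{lemma}

\section{Neuronized Priors on Grids}\label{sec:grid}

In this section $G$ is a cubic grid in $\mathbb Z^d$ whose side is a power of two. Constants may depend on $d$, and $\alpha_0=6\sqrt{\log p}$.

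\subsection{A multiscale field}

Choose $J$ with $\log p\le2^J<2\log p$. Attach an independent $\xi_Q\sim N(0,1)$ to each dyadic cube $Q$, and let $Q_j(v)$ be the cube of side $2^j$ that contains $v$. Define
\begin{equation}\label{eq:multi}
\alpha_v=Z^{-1}\sum_{j=0}^JM^j\xi_{Q_j(v)},\qquad Z^2=\sum_{j=0}^JM^{2j}.
\end{equation}

\begin{theorem}\label{thm:multi}
Assume {\rm(A1)} and {\rm(A2)}, and let $M$ and $\tau$ be sufficiently large constants. Under the threshold prior with the field \eqref{eq:multi}, the ordinary posterior has rate $s+g\log p$.
\end{theorem}

The geometric growth of the variances makes it unlikely that a cube is only partly active. This suppresses scattered false positives, and is what allows $\beta=1$.

\subsection{Choosing the range of a stationary field}

Spatial models more often use a stationary covariance, whose range must be chosen.

\begin{theorem}\label{thm:exp}
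Assume {\rm(A1)} and {\rm(A2)}, and take the threshold prior with $\Sigma_{uv}=\exp(-\norm{u-v}/R)$, where $1\le R\le p$.
\begin{itemize}
\item[(a)] For $\beta<1$ and $\tau=1$, the posterior has rate $s(1+R^{-1}\log p)+g\log p$. For $\beta=1$ and $\tau=CR^{2d}$ with $C$ large, the same holds with an additional term $s\log R$.
\item[(b)] Let $R\le\log p$ and $64R\le s\le p^{1/d}$. For every $\beta$ and $\tau$, the posterior misses some $\theta_0\in\Theta(s,1)$ by $s\log p/(256R)$.
\end{itemize}
\end{theorem}

A range of a fixed number of voxels therefore brings no improvement in rate. A range of $\log p$ voxels brings the full improvement under tempering, and all but a factor $\log\log p$ without it.

\subsection{Comparison with Ising priors}

Let $e(S)$ be the number of edges inside $S$.

\begin{proposition}\label{prop:ising}
Let $d=2$ and assume {\rm(A1)}. Draw the support from $\pi(S)\propto\exp\{-a|S|+b\,e(S)\}$, and the nonzero coefficients i.i.d.\ from any law. Suppose $b\ge0$ and $\pi(\emptyset)\ge p^{-A}$. There is $c>0$ such that, for large $p$, every $\beta$ and $\log p\le s\le p^{1/40}$, the posterior misses some $\theta_0\in\Theta(s,1)$ by $cs\log p$.
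\end{proposition}

The parameters $a$ and $b$ may depend on $p$. A coupling strong enough to make thin clusters cheap would switch on the whole grid. The latent Gaussian formulation, which was proposed for computational reasons, thus has a statistical advantage as well.

\section{Neuronized Priors on General Graphs}\label{sec:graphs}

\subsection{Finding a covariance for a given graph}

Let $\phi(m)$ be the least number such that some random partition of the vertices, into blocks of size at most $m$, cuts each edge with probability at most $\phi(m)$. This quantity underlies the notion of fractional fragility \citep{dvorak}. Fix an optimal random partition, and let $\Sigma_m(u,v)$ be the probability that $u$ and $v$ share a block. Then $\Sigma_m$ is a correlation matrix. Put $m_k=2^{2^k}$ and
\[
\Gamma(G)=1+\Big(\sum_{k\ge0:\;m_k\le p}\sqrt{2^k\phi(m_k)}\Big)^2 .
\]

\begin{theorem}\label{thm:general}
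Assume {\rm(A1)} and {\rm(A2)}, and let $G$ be any graph.
\begin{itemize}
\item[(a)] For $1\le m\le p$, take the threshold prior with $\Sigma=\frac34I+\frac14\Sigma_m$, $\alpha_0=6\sqrt{\log p}$ and $\tau=C_\kappa m^2$. The ordinary posterior has rate $s\{\log(2m)+\phi(m)\log p\}+g\log p$.
\item[(b)] There is a threshold prior with $\Sigma\succeq\frac12I$ and $\tau=1$ whose tempered posterior has rate $\Gamma(G)s+g\log p$.
\end{itemize}
\end{theorem}

For any subgraph of $\mathbb Z^d$, randomly shifted cubes give $\phi(m)=O(m^{-1/d})$, so $\Gamma(G)=O(1)$. Graphs that exclude a fixed minor, such as planar graphs, have random partitions of diameter $O(r)$ that cut each edge with probability $O(1/r)$ \citep{kpr}. With bounded degrees this gives $\phi(m)=O(1/\log m)$. The cost per coefficient is then $O(\sqrt{\log p})$ in (a) and $O((\log\log p)^2)$ in (b).

\subsection{The expander obstruction}

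Call a nonempty graph $H$ a \emph{$(\delta,m)$-expander} if at least $\delta|B|$ edges of $H$ leave each set $B$ of at most $m$ vertices. For a constant $\zeta>0$, we need one more condition on the prior.

\medskip
\noindent(A4) Short-range share: $\Sigma\succeq\eta\Sigma_*$, where $1/\log p\le\eta\le1$ and $\Sigma_*$ is a correlation matrix whose largest eigenvalue is at most $p^{\zeta/16}$.
\medskip

The remainder $\Sigma-\eta\Sigma_*$ is unrestricted. A nugget $\Sigma\succeq\eta I$ suffices, and a probit link as in \citet{avwh} creates one. Any correlation matrix with absolute row sums $p^{o(1)}$, such as that of \eqref{eq:multi}, satisfies (A4) with $\eta=1$.

\begin{theorem}\label{thm:lower}
Fix $\delta,\zeta>0$ and $\Delta$. There are $c,C>0$ such that the following holds for large $p$. Let $H$ be a subgraph of $G$ with degrees at most $\Delta$. Take any design satisfying {\rm(A1)}, any $\beta\in(0,1]$, and any graph neuronized prior satisfying {\rm(A3)} and {\rm(A4)}.
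\begin{itemize}
\item[(a)] If $H$ is a $(\delta,p^\zeta)$-expander, there are $s\le p^{1-c}$ and $g\le Cs/\log p$ such that the posterior misses some $\theta_0\in\Theta(s,g)$ by $c\eta s\log p$.
\item[(b)] Suppose $H$ has at least $p^\zeta$ vertices and the second smallest eigenvalue of its Laplacian is at least $\delta$. Then, for every $s$ with $(\log p)^5\le s\le p^{\zeta/2}$, the posterior misses some $\theta_0\in\Theta(s,1)$ by $c\eta s\log p$.
\end{itemize}
\end{theorem}

In both cases $s+g\log p=O(s)$, so for fixed $\eta$ the whole factor $\log p$ is lost. Part (b) applies with high probability to random regular graphs, and to supercritical Erd\H{o}s--R\'enyi graphs, which contain bounded-degree expanders of linear size \citep{kriv}. On a regular expander it covers the prior of \citet{cky}, whenever that prior satisfies (A3) and its Laplacian regularization parameter is a nonrandom number in $(0,1]$. Indeed, the excess variance along the constant vector can be absorbed into $\alpha_0$, and what remains has bounded condition number.

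The proof takes the support to be a union of random walks of length about $\log p$. If the prior favored this set, a short Cameron--Martin shift would separate it from most vertices with a margin. A perceptron \citep{novikoff} could then use the earlier walks to predict where the later ones lie, although the walks are independent. The counting step follows the idea of sample compression \citep{lw}. Expansion enters through a bound on the number of small Laplacian eigenvalues, in the manner of \citet{abs}.

\subsection{A characterization}

The next lemma is a quantitative form of the passage from unweighted to weighted hyperfiniteness; see \citet{elek}.

\begin{lemma}\label{lem:frag}
If $G$ has degrees at most $\Delta$ and no subgraph of $G$ is a $(\delta,m)$-expander, then $\phi(m)\le2b^{-1}\log\Delta+2\delta e^b$ for every $b>0$.
\end{lemma}

\begin{theorem}\label{thm:dich}
Let $G_p$ be a sequence of graphs of uniformly bounded degree, and let $X^\T X=nI$, $K=p$ and $\beta=1$. The following are equivalent.
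\begin{itemize}
\item[(i)] There are graph neuronized priors, satisfying {\rm(A3)} and $\Sigma\succeq\eta I$ for a fixed $\eta>0$, whose posteriors have rate $a_ps+g\log p$ with $a_p=o(\log p)$.
\item[(ii)] For every $\delta,\zeta>0$, only finitely many $G_p$ contain a $(\delta,p^\zeta)$-expander.
\end{itemize}
\end{theorem}

Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Graph & Prior & $\beta$ & Cost per coefficient\\ \hline
Grid & multiscale field & $1$ & $O(1)$\\
Grid & exponential, range $R$ & $<1$ & $\asymp1+R^{-1}\log p$\\
Square grid & sparse Ising & any & $\gtrsim\log p$\\
Planar & Theorem~\ref{thm:general}(b) & $<1$ & $O((\log\log p)^2)$\\
No small-set expander & Theorem~\ref{thm:general}(a) & $1$ & $o(\log p)$\\
Contains a small-set expander & any with (A3), (A4) & any & $\gtrsim\eta\log p$\\ \hline
\end{tabular}
\caption{The factor multiplying $s$ in the rate, for graphs of bounded degree.}\label{tab}
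\end{table}

\section{Discussion}\label{sec:disc}

Whether correlated neuronization improves the rate is decided by the geometry of the graph. For images it gives the full gain, provided that the correlation range reaches $\log p$. For networks that contain expanders, no choice of activation function helps, and the gain requires a different kind of prior, such as one that penalizes the number of components.

Theorem~\ref{thm:lower} says nothing about fields in which almost all of the variance is long-range, and we do not know whether (A4) can be removed. Theorem~\ref{thm:dich} identifies when an unbounded gain is possible, but we have not determined the exact size of the gain on every graph. Our upper bounds use Laplace weights in place of Gaussian ones, which makes them uniform in the signal size, and they assume that the noise level is known. We make no claim about the mixing of samplers for these posteriors.

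\newpage
\appendix
\centerline{\Large\bf Supplementary Materials}

\section{Proofs of Main Results}

Throughout, $L=\log p$, $p$ is large, and $c,C$ are positive constants that may change between occurrences. We replace $\theta$ by $\sqrt n\,\theta$ and $X$ by $X/\sqrt n$, which removes the factor $n$ from all statements.

The Cameron--Martin norm $\norm h_\Sigma$ is the least $t$ such that $(b^\T h)^2\le t^2\,b^\T\Sigma b$ for all $b$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cm1}
\Sigma\succeq\sum_k\sigma_k^2\Sigma^{(k)}\quad\Longrightarrow\quad\Big\lVert\sum_kh_k\Big\rVert_\Sigma^2\le\sum_k\sigma_k^{-2}\norm{h_k}^2_{\Sigma^{(k)}} .
\end{equation}
For $U\sim N(0,\Sigma)$, a function $F$ and a symmetric set $\mathcal K$, the Cameron--Martin formula and Jensen's inequality give
\begin{align}
\log\E e^{F(U)}&\ge\E F(U+h)-\tfrac12\norm h_\Sigma^2,\label{eq:cm2}\\
P(U-h\in\mathcal K)&\ge e^{-\norm h_\Sigma^2/2}P(U\in\mathcal K).\label{eq:cm3}
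\end{align}
Finally, a subset of $\mathbb Z^d$ with $s$ vertices and $g$ components meets at most $C(g+s/r)$ dyadic cubes of side $r$. To see this, cut a depth-first tour of each component into pieces of length $r$.

\bigskip
\noindent{\em Proof of Lemma~\ref{lem:upper}.}
Let $S_0$ be a nonempty set that contains the support of $\theta_0$ and has at most $s$ vertices and $g$ components. Put $u=\theta-\theta_0$ and
\[
\Lambda=\exp(\epsilon^\T Xu-\norm{Xu}^2/2).
\]
Let $\mu_S$ be the prior given support $S$, multiplied by $e^{\norm{\theta_0}_1/\tau}$. The posterior is proportional to $\Lambda^\beta\sum_{|S|\le K}\pi(S)\mu_S$.

The density of $\mu_{S_0}$ is at least $(2\tau)^{-|S_0|}e^{-\norm u_1}$. Under the standard Laplace law for $u$ on $S_0$ we have $\E u=0$ and $\E\norm{Xu}^2\le2s$. By Jensen's inequality, the normalizing constant is at least $Z_0=\pi(S_0)(e\tau)^{-s}$.

The density of $\mu_S$ is at most $(2\tau)^{-|S|}\exp(\norm{u_{S_0}}_1-\norm{u_{S_0^c}}_1/\tau)$. Fix $a>0$ and integrate $e^{-a\norm u^2}$ one coordinate at a time. A coordinate in $S\setminus S_0$ contributes at most $\min(1,C/\tau)$, one in $S\cap S_0$ at most $C/\tau$, and one in $S_0\setminus S$ at most $C$, where $C$ depends on $a$. Hence
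\begin{equation}\label{eq:int}
\int_{\norm u^2>r}e^{-2a\norm u^2}d\mu_S\le e^{-ar}C^s\min\{1,(C/\tau)^{|S|}\}.
\end{equation}

If $\beta<1$, then $\E\Lambda^\beta=e^{-\beta(1-\beta)\norm{Xu}^2/2}$. By (A2) and \eqref{eq:int} with $a=\beta(1-\beta)\kappa/4$, the expected posterior mass of $\{\norm u^2>r\}$ is at most $e^{-ar}C^s/Z_0$.

If $\beta=1$, let $P_S$ be the projection on the span of the columns in $S\cup S_0$. Then
\[
\Lambda\le\exp\big(\tfrac23\norm{P_S\epsilon}^2-\tfrac18\norm{Xu}^2\big),\qquad\E e^{\norm{P_S\epsilon}^2/3}\le3^{(|S|+s)/2}.
\]
A probability is at most its square root, and the square root is subadditive. By \eqref{eq:int} with $a=\kappa/16$, the expected posterior mass is at most
\[
\big(e^{-ar}(3C)^s/Z_0\big)^{1/2}\sum_S\{\pi(S)(3C/\tau)^{|S|}\}^{1/2}.
\]
Set $C_\kappa=3C$. In both cases, take $r$ to be a large multiple of the stated rate. \qed

\bigskip
\noindent{\em Proof of Lemma~\ref{lem:lower}.}
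Let $a^2|S|=D/16$, and let $\theta_0$ equal $\pm a$ on $S$ and zero elsewhere. Averaging over the signs and using (A1), we can choose them so that $\norm{X\theta_0}^2\le D/16$.

On the set in (A3) we have $\norm{Xu}^2\le D/4$. Let $\bar u$ be the prior mean of $u$ on that set. By Jensen's inequality,
\[
\int_{\norm\theta_0\le K}\Lambda^\beta d\Pi\ge p^{-A}\exp(\beta\epsilon^\T X\bar u-D/8).
\]
This is at least $e^{-D/2}$ unless $\epsilon^\T X\bar u<-D/8$, an event of probability at most $e^{-D/32}$.

If $\norm u^2\le D/256=a^2|S|/16$, then $|E_{a/2}\triangle S|\le|S|/4$. This ball therefore has prior mass at most $e^{-D}$. Since $\E\Lambda^\beta\le1$, its expected posterior mass is at most $e^{-D/32}+e^{-D/2}\le1/p$. \qed

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:multi}.}
Take $M\ge4$. For a cube $Q=Q_j(v)$, put
\[
u_Q=M^{-j}\Big(\sum_{i\ge j}M^i\xi_{Q_i(v)}-Z\alpha_0\Big),\qquad R_Q=\sum_{i=1}^jM^{-i}\max_{Q'}|\xi_{Q'}|,
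\]
where the maximum is over the $2^{di}$ subcubes of $Q$ of side $2^{j-i}$. If $Q^+$ is the parent of $Q$, then $u_Q=Mu_{Q^+}+\xi_Q$. The cube $Q$ lies inside $E$ if $u_Q>R_Q$, and outside $E$ if $u_Q<-R_Q$.

We first show that, for any family $\mathcal M$ of cubes,
\begin{equation}\label{eq:mgf}
\E\exp\Big(M\sum_{Q\in\mathcal M}R_Q\Big)\le C^{|\mathcal M|},\qquad\E\exp\Big(-M\sum_{Q\in\mathcal M}|u_Q|\Big)\le M^{-|\mathcal M|},
\end{equation}
with $C$ depending only on $d$. Write $M\sum R_Q=\sum_{i\ge1}2^{-i}\lambda_iY_i$, where $\lambda_i=2^iM^{1-i}\le4\cdot2^{-i}$ and $Y_i$ is a sum of at most $|\mathcal M|$ independent maxima. Each maximum satisfies
\[
\E e^{\lambda_i\max|\xi_{Q'}|}\le(2^{di}\E e^{2|\xi|})^{\lambda_i/2}\le C .
\]
Convexity of the exponential gives the first bound. The second holds because, when the cubes are revealed from large to small, each $u_Q$ has conditional density at most $1/2$.

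\emph{Lower bound on $\pi(S)$.} Let $\mathcal T$ be the family of cubes of side at most $2^J$ that meet $S$. The following requirements force $E=S$:
\begin{itemize}
\item $u_Q\in(0,1]$ for $Q\in\mathcal T$;
\item $u_Q<-1$ and $R_Q\le1$ for each $Q\notin\mathcal T$ whose parent is in $\mathcal T$;
\item $E$ avoids the cubes of side $2^J$ that do not meet $S$.
\end{itemize}
The last event is independent of the others and has probability at least $1/2$. The events $\{R_Q\le1\}$ involve disjoint sets of variables that are used nowhere else. By \eqref{eq:mgf}, each has probability at least $1/2$ for large $M$. Going from large cubes to small, each requirement on a $u_Q$ has conditional probability at least $p^{-C}$ at side $2^J$, and at least $c(M)$ otherwise. Since $2^J\ge L$,
\[
-\log\pi(S)\le CL(g+s/2^J)+C\sum_{j<J}(g+s/2^j)\le C(s+gL).
\]

\emph{Condition \eqref{eq:W}.} The sum factorizes over the cubes of side $2^J$. Fix one, and let $\pi_0(S)$ be the probability that $E$ meets it exactly in a nonempty set $S$. Let $\mathcal M$ consist of the cubes of $\mathcal T$ not contained in $S$. Each of them must have $|u_Q|\le R_Q$. By \eqref{eq:mgf} and the Cauchy--Schwarz inequality,
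\[
\pi_0(S)\le\E\exp\Big\{\frac M2\sum_{Q\in\mathcal M}(R_Q-|u_Q|)\Big\}\le(C/M)^{|\mathcal M|/2}.
\]
Also $\pi_0(S)\le e^{-\alpha_0^2/2}\le p^{-4}$. Hence $\pi_0(S)^{1/2}\le p^{-1}(C/M)^{|\mathcal M|/8}$.

At most $2|S|$ cubes lie inside $S$, so $|\mathcal T|\le|\mathcal M|+2|S|$. Let $B=2^{2^d}$. For large constants $M$ and $\tau$, the term of $S$ in \eqref{eq:W} is at most $p^{-1}(2B)^{-|\mathcal T|}$. The rooted tree $\mathcal T$ determines $S$, and there are at most $B^t$ such trees with $t$ nodes. So each factor is at most $1+1/p$, and their product is at most $e$. Lemma~\ref{lem:upper} completes the proof. \qed

\bigskip
The next lemma is used for Theorems~\ref{thm:exp} and~\ref{thm:general}.

\begin{lemma}\label{lem:rows}
Let $\Sigma$ be a correlation matrix with nonnegative entries and row sums at most $m$. If $\alpha_0=6\sqrt L$ and $\tau\ge C_\kappa m^2$, then \eqref{eq:W} holds.
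\end{lemma}

\noindent{\em Proof.}
Scan the vertices of $S$, and add $v$ to an initially empty set $B$ whenever $\sum_{u\in B}\Sigma_{uv}<1$. Then $\sum_{v\in B}\alpha_v$ has variance at most $3|B|$, so $\pi(S)\le e^{-\alpha_0^2|B|/6}=p^{-6|B|}$. Moreover, $S$ lies in $\{v:\sum_{u\in B}\Sigma_{uv}\ge1\}$, which has at most $m|B|$ elements. The sum in \eqref{eq:W} is thus at most
\[
\sum_Bp^{-3|B|}(1+1/m)^{m|B|}\le(1+ep^{-3})^p\le3 .
\]
\qed

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:exp}.}
(a) The row sums of $\Sigma$ are at most $CR^d$. By Lemmas~\ref{lem:upper} and~\ref{lem:rows}, it suffices to show that $-\log\pi(S)\le C(s+sL/R+gL)$.

Let $r$ range over $1,2,4,\dots,\bar R$, where $R/2<\bar R\le R$. Put $S_1=S$, and let $S_{2r}$ be a maximal $2r$-separated subset of $S_r$. Each point of $S$ is within $2r$ of $S_r$, and
\[
W:=\sum_r|S_r|\le C\sum_r(g+s/r)\le C(s+gL).
\]
Let $\xi\sim N(0,\Sigma)$, so that $\mathrm{Var}(\xi_u-\xi_v)\le2\norm{u-v}/R$. Let $\mathcal K$ be the intersection of the following events.
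\begin{itemize}
\item For $u\in S_{\bar R}$: $|\xi_u|\le R^{-1/2}$. This has probability at least $c\bar R^{-1/2}$.
\item For $r<\bar R$ and $u\in S_r\setminus S_{2r}$: $|\xi_u-\xi_{u'}|\le r^{-1}R^{-1/2}$, where $u'$ is a nearest point of $S_{2r}$. This has probability at least $cr^{-3/2}$.
\item For every $r$ and $u\in S_r$: $|\xi_v-\xi_u|\le C\sqrt{r/R}$ whenever $\norm{v-u}\le4r$. By Dudley's entropy bound, this has probability at least $1/2$.
\item $\max_v|\xi_v|<\alpha_0$. This has probability at least $1/2$.
\end{itemize}
Symmetric convex sets are positively correlated under a centered Gaussian law \citep{royen}. A point of $S_r$ is counted at least $1+\log_2r$ times in $W$, so $P(\mathcal K)\ge e^{-CW}$. Let $\rho_v$ be the distance from $v$ to $S$. On $\mathcal K$ we have $|\xi_v|\le3R^{-1/2}$ for $v\in S$, and $|\xi_v|\le C_1\sqrt{\rho_v/R}$ for $1\le\rho_v<\bar R$.

Choose smooth functions $\chi_r:\R^d\to[0,1]$ that equal $1$ on $S$, vanish at distance $r$ or more from $S$, and have $j$th derivatives of order $r^{-j}$. With $b_r=2C_1\sqrt{r/R}$, set
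\[
h=\Big(\alpha_0-\sum_rb_r\Big)\chi_{\bar R}+\sum_rb_r\chi_r+4R^{-1/2}\chi_1 .
\]
Then $h=\alpha_0+4R^{-1/2}$ on $S$. If $1\le\rho_v<\bar R$, then $\chi_r(v)=0$ for the dyadic $r\in(\rho_v/2,\rho_v]$, so $h_v<\alpha_0-C_1\sqrt{\rho_v/R}$. If $\rho_v\ge\bar R$, then $h_v=0$. Thus $\alpha-h\in\mathcal K$ implies $E=S$.

The exponential covariance has spectral density proportional to
\[
R^d(1+R^2\norm\omega^2)^{-(d+1)/2}\ \ge\ c\sum_r\frac rR\,k_r(\omega),\qquad k_r(\omega)=r^d(1+r^2\norm\omega^2)^{-(d+1)} .
\]
For the covariance with spectral density $k_r$, the squared Cameron--Martin norm of $\chi_r$ is at most $C\int|\hat\chi_r|^2/k_r$. By Plancherel's theorem this is at most $C(g+s/r)$, because the support of $\chi_r$ has volume at most $Cr^d(g+s/r)$. Now \eqref{eq:cm1} gives $\norm h_\Sigma^2\le CL(g+s/R)+C(s+gL)$, and \eqref{eq:cm3} finishes the argument.

(b) Let $S$ be a straight segment of $s$ vertices. For $B\subseteq S$, the sum $\sum_{v\in B}\alpha_v$ has variance at most $3R|B|$. Therefore
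\[
P(|E\cap S|\ge3s/4)\le2^se^{-\alpha_0^2s/(8R)}\le e^{-sL/R}.
\]
Apply Lemma~\ref{lem:lower} with $A=1$. \qed

\bigskip
\noindent{\em Proof of Proposition~\ref{prop:ising}.}
Write $\mathcal H(F)=a|F|-b\,e(F)$. The partition function is at most $p^A$. It is at least $(1+e^{-a})^p$, so $a\ge(1-o(1))L$. It is also at least the weight of the full grid, which has $2p-2\sqrt p$ edges, so $b\le\frac a2(1+2p^{-1/2})$. Let $\partial F$ be the edge boundary of $F$ in $\mathbb Z^2$, so that $4|F|=2e(F)+|\partial F|$. For $|F|\le p^{1/20}$,
\[
\mathcal H(F)\ge\tfrac a4|\partial F|-2ap^{-1/2}|F|\ge\tfrac15L|\partial F| .
\]

Let $S$ be a horizontal segment of $s$ vertices, and let $F$ be the union of the components of the support that meet $S$. Erasing these components shows that $P(F=F_0)\le e^{-\mathcal H(F_0)}$. On the event in \eqref{eq:small}, $F$ meets at least $3s/4$ columns, so $|\partial F|\ge s$.

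If $|F|\le p^{1/20}$, then $\partial F$ determines $F$ and lies in a fixed set of $Cp^{1/10}$ edges. This case has probability at most $\sum_{j\ge s}(Cp^{-1/10})^j\le p^{-s/20}$.

If $|F|>p^{1/20}$, condition on the support and on $|E_t\cap F|$, which must be at most $2s$. The set $E_t\cap F$ is then a uniform subset of $F$ of that size. It contains $s/2$ points of $S$ with probability at most $2^s(2s/|F|)^{s/2}\le p^{-s/100}$.

So \eqref{eq:small} holds with $D=sL/200$, and Lemma~\ref{lem:lower} applies. \qed

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:general}.}
Let $S$ be nonempty, and let $f_m(v)$ be the probability that the block of $v$ meets $S$. Then $f_m=1$ on $S$, and $f_m\ge1/2$ on at most $2ms$ vertices. Counting the cut edges of a spanning forest of $S$ shows that, on average, at most $g+\phi(m)s$ blocks meet $S$. Since $\Sigma_m=\E\sum_B1_B1_B^\T$ and $f_m=\E\sum_{B\cap S\ne\emptyset}1_B$, the Cauchy--Schwarz inequality gives
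\begin{equation}\label{eq:fm}
\norm{f_m}_{\Sigma_m}^2\le g+\phi(m)s .
\end{equation}

In both parts $\Sigma=\frac12I+\Sigma'$ with $\Sigma'_{vv}=1/2$. Write $\alpha=U+\xi/\sqrt2$, with $U\sim N(0,\Sigma')$ and $\xi\sim N(0,I)$. Given $U$, the vertices are included independently. The function $-\log\Phi(x)$ is at most $Ce^{-x^2/2}$ for $x\ge0$, and at most $C(1+x^2)$ otherwise. Splitting at $U_v=x/2$, we get
\[
-\E\log\Phi(\sqrt2(x-U_v))\le Ce^{-x^2/8},\qquad x\ge0 .
\]
So if $h=\alpha_0$ on $S$ and $h\le\alpha_0$ everywhere, \eqref{eq:cm2} yields
\begin{equation}\label{eq:shift}
-\log\pi(S)\le\tfrac12\norm h_{\Sigma'}^2+C\sum_ve^{-(\alpha_0-h_v)^2/8}.
\end{equation}

(a) Here $\Sigma'=\frac14I+\frac14\Sigma_m$. Take $h=a1_S+(\alpha_0-a)f_m$ with $a^2=8\log m$. By \eqref{eq:cm1} and \eqref{eq:fm},
\[
\norm h_{\Sigma'}^2\le4a^2s+4\alpha_0^2(g+\phi(m)s).
\]
Outside $S$, a vertex contributes at most $1/m$ to the sum in \eqref{eq:shift}, and at most $1/p$ if $f_m(v)<1/2$. The sum is therefore at most $3s+1$. Lemmas~\ref{lem:upper} and~\ref{lem:rows} give the rate.

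(b) For the indices $k$ with $m_k\le p$, put
\[
a_k=8\cdot2^{k/2},\qquad b_k=\sqrt{2^k\phi(m_k)}+2^{-k},\qquad\sigma_k^2=\frac14\Big(\frac{a_k}{\sum_ja_j}+\frac{b_k}{\sum_jb_j}\Big).
\]
Take $\Sigma'=\sum\sigma_k^2\Sigma_{m_k}$ and $\alpha_0=\sum a_k$, so that $6\sqrt L\le\alpha_0\le C\sqrt L$. For $h=\sum a_kf_{m_k}$,
\[
\norm h_{\Sigma'}^2\le\sum_k\frac{a_k^2}{\sigma_k^2}\big(g+\phi(m_k)s\big)\le C\big(gL+\Gamma(G)s\big).
\]
At most $4s$ vertices have $f_{m_k}\ge1/2$ for all $k$. For any other vertex, let $k$ be the largest index with $f_{m_k}(v)<1/2$. It contributes at most $e^{-a_k^2/32}=e^{-2^{k+1}}$ to the sum in \eqref{eq:shift}. At most $2m_{k+1}s$ vertices have a given $k$; for the last index this holds because $m_{k+1}>p$. The sum is thus at most $4s+2s\sum_k(2/e)^{2^{k+1}}\le Cs$. Apply Lemma~\ref{lem:upper}. \qed

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:lower}.}
Let $H$ have $N$ vertices and Laplacian $\mathcal L$. The matrix $\mathsf P=I-\mathcal L/(2\Delta)$ is a symmetric Markov kernel with spectrum in $[0,1]$. Put $\ell=\lceil L\rceil$ and $q=p^{-\zeta/64}$. All vertices below belong to $H$.

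\medskip
\emph{Step 1: $\mathsf P$ has few large eigenvalues.} We find a constant $\rho>0$ and an integer $g$ such that the number $k$ of eigenvalues above $1-\rho$ satisfies
\begin{equation}\label{eq:g}
kL^3\le g\le Np^{-\zeta/4}.
\end{equation}
In case (b), let $\bar s$ be the prescribed support size. Take $\rho=\delta/(2\Delta)$, so that $k=1$, and take $g=\lfloor\bar s/(C_0L)\rfloor$ for a large constant $C_0$.

In case (a), let $m=p^\zeta$, so that $N>m$. If $f\ge0$ is supported on at most $m$ vertices, expansion of its level sets gives
\[
\delta\norm f^2\le\sum_{uv\in H}|f_u^2-f_v^2|\le(f^\T\mathcal Lf)^{1/2}(2\Delta)^{1/2}\norm f .
\]
For a probability vector $f$, apply this to $(f-1/m)_+$, whose squared norm is at least $\norm f^2-2/m$. With $c_0=\delta^2/(4\Delta^2)$, we obtain
\[
\norm{\mathsf Pf}^2\le f^\T\mathsf Pf\le\norm f^2-c_0(\norm f^2-2/m).
\]
Iterating from each point mass gives $\operatorname{tr}\mathsf P^{2j}\le3N/m$ for $j=\lceil c_0^{-1}\log m\rceil$. For $\rho=c_0/16$ we have $(1-\rho)^{2j}\ge m^{-1/2}$, so $k\le3Np^{-\zeta/2}$. Take $g=\lfloor Np^{-\zeta/4}\rfloor$.

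\medskip
\emph{Step 2: the support.} Run $g$ independent walks $(v_{b1},\dots,v_{b\ell})$, $b=1,\dots,g$, with kernel $\mathsf P$ and uniform starting points. Let $S$ be their union and $s=|S|\le g\ell$. The set $S$ has at most $g$ components.

Write $\alpha_v=\ip{x_v}z$, with $z\sim N(0,I_p)$ and $\norm{x_v}\le1$. Let $W$ be the span of the top $k\ell^2$ eigenvectors of $N^{-1}\sum x_vx_v^\T$, and let $\tilde x_v$ be the projection of $x_v$ on $W^\perp$. That matrix has trace at most one, so $N^{-1}\sum\tilde x_v\tilde x_v^\T\preceq I/(k\ell^2)$.

Expand the map $v\mapsto\tilde x_v\otimes\tilde x_v$ in eigenfunctions $\psi$ of $\mathsf P$, orthonormal under the uniform law. The squared norms of the coefficients sum to at most one, and each equals
\[
N^{-2}\sum_{u,v}\psi(u)\psi(v)\ip{\tilde x_u}{\tilde x_v}^2\le N^{-2}\sum_{u,v}\psi(u)^2\ip{\tilde x_u}{\tilde x_v}^2\le\frac1{k\ell^2}.
\]
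Separating the $k$ large eigenvalues from the rest, we get
\[
\E\ip{\tilde x_{v_{bi}}}{\tilde x_{v_{bj}}}^2\le(1-\rho)^{|i-j|}+\ell^{-2}.
\]
Similarly, $P(v_{bi}=v_{bj})=N^{-1}\operatorname{tr}\mathsf P^{|i-j|}\le(1-\rho)^{|i-j|}+k/N$, and points of different walks coincide with probability $1/N$. By \eqref{eq:g}, there is a constant $C_1\ge1$ such that, for each index $(b,i)$,
\[
\E\sum_j|\ip{\tilde x_{v_{bi}}}{\tilde x_{v_{bj}}}|\le C_1,\qquad\E\,\#\{(b',j):v_{b'j}=v_{bi}\}\le C_1 .
\]

Put $\gamma=1/(48C_1)$ and $B=4C_1/\gamma$. Call $(b,i)$ \emph{good} if $\sum_j|\ip{\tilde x_{v_{bi}}}{\tilde x_{v_{bj}}}|\le B$. Call the walks \emph{regular} if $s\ge12\gamma g\ell$ and all but $\gamma g\ell$ indices are good. By the Cauchy--Schwarz inequality, the first requirement holds whenever there are at most $4C_1g\ell$ coinciding ordered pairs of indices. Two applications of Markov's inequality show that the walks are regular with probability at least $1/2$.

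\medskip
\emph{Step 3: no short vector separates $S$.} Fix $o\in\R^N$. Say that $(h,t)\in\R^p\times\R$ \emph{separates} if $o_v+\ip{x_v}h-t$ is at least $1$ on $s/4$ or more vertices of $S$, and at most $-1$ on all but $qN$ vertices. We claim that, for a constant $c_1>0$ not depending on $o$,
\begin{equation}\label{eq:sep}
P\big(\text{the walks are regular and some }(h,t)\text{ with }\norm h^2\le c_1g\ell\text{ separates}\big)\le1/8 .
\end{equation}

Raising $t$ as far as possible, we may assume that $|t-o_v|\le p$ for some $v$. Round $t$, and the projection of $h$ on $W$, to nets of mesh $1/4$. This produces a nonrandom family $\mathcal O\subset\R^N$ with $\log|\mathcal O|\le Ck\ell^2L\le Cg$ and the following property. Whenever $(h,t)$ separates, there is $\omega\in\mathcal O$ such that
\[
F(v)=\omega_v+\ip{\tilde x_v}h
\]
is at least $1/2$ on $s/4$ or more vertices of $S$, and at most $-1/2$ on all but $qN$ vertices.

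Let $M=4Bc_1g\ell$, with $c_1$ small enough that $M\le\gamma g\ell$. For $\omega\in\mathcal O$ and a set $\mathcal I$ of at most $M$ indices, define the following procedure. Start from $f=0$, and write $\mathcal A(f)=\{v:\omega_v+\ip{\tilde x_v}f>0\}$. For $b=1,\dots,g$:
\begin{enumerate}
\item While $|\mathcal A(f)|>2qN$, draw $u$ uniformly from $\mathcal A(f)$ and subtract $\tilde x_u/(2B)$ from $f$. Abandon the run if more than $M$ draws are needed in total.
\item Record a \emph{hit} if walk $b$ meets $\mathcal A(f)$.
\item Add $(2B)^{-1}\sum_{i:(b,i)\in\mathcal I}\tilde x_{v_{bi}}$ to $f$.
\end{enumerate}
All runs use one sequence of auxiliary random numbers, independent of the walks. For fixed $(\omega,\mathcal I)$, the set used in item 2 is determined before walk $b$ is seen. Each hit therefore has conditional probability at most $2q\ell$. The probability that some run records at least $\gamma g$ hits is at most
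\begin{equation}\label{eq:union}
|\mathcal O|\,(eg\ell/M)^M\,2^g(2q\ell)^{\gamma g}.
\end{equation}

Now fix walks in the event \eqref{eq:sep}, together with their $h$ and $\omega$. Run the procedure and build $\mathcal I$ along the way. In item 3, use the set $\mathcal I_b$ of good indices $(b,i)$ with $F(v_{bi})\ge1/2$ and $v_{bi}\notin\mathcal A(f)$. These indices satisfy
\[
\ip{\tilde x_{v_{bi}}}{h-f}\ge\tfrac12,\qquad\Big\lVert\sum_{\mathcal I_b}\tilde x_{v_{bi}}\Big\rVert^2\le B|\mathcal I_b|,
\]
so the update lowers $\norm{f-h}^2$ by at least $|\mathcal I_b|/(4B)$.

Call a draw $u$ \emph{valid} if $F(u)\le-1/2$. Each draw is valid with conditional probability at least $1/2$. A valid draw has $\ip{\tilde x_u}{f-h}\ge1/2$, and so lowers $\norm{f-h}^2$ by at least $1/(4B)$. As long as all draws are valid, their number plus $|\mathcal I|$ is at most $4B\norm h^2\le M$. In particular, no further draw can be called for after $\lfloor M\rfloor$ valid ones. Hence, with probability at least $2^{-M}$, the run finishes with only valid draws.

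On that event it coincides with the run for a fixed pair $(\omega,\mathcal I)$ with $|\mathcal I|\le M$. By regularity, at least $s/4-\gamma g\ell\ge2\gamma g\ell$ good indices have $F\ge1/2$. At least $\gamma g\ell$ of them lie outside $\mathcal I$, and each of those produces a hit for its walk. So at least $\gamma g$ hits are recorded.

The probability in \eqref{eq:sep} is therefore at most $2^M$ times \eqref{eq:union}. The logarithm of this product is at most
\[
g\ell\Big\{4Bc_1\log\frac e{2Bc_1}-\frac{\gamma\zeta}{64}+o(1)\Big\},
\]
which proves \eqref{eq:sep} for small $c_1$.

\medskip
\emph{Step 4: separation with a margin is improbable.} Put $\mu=\frac14\sqrt{\eta\log(1/q)}$ and $r^2=c_1\mu^2g\ell$. Let $\mathcal B_S$ be the set of $z$ for which, for some $t$, we have $\alpha_v\ge t+\mu$ on $s/4$ or more vertices of $S$, and $\alpha_v\le t-\mu$ on all but $qN$ vertices.

Apply \eqref{eq:sep} with $o_v=\ip{x_v}z/\mu$, and average over a standard Gaussian $z$ independent of the walks. The probability that the walks are regular and $\operatorname{dist}(z,\mathcal B_S)<r$ is at most $1/8$. Hence some regular realization has $P(\operatorname{dist}(z,\mathcal B_S)<r)\le1/4$. Fix this $S$ from now on. The set $\mathcal B_S$ lies at distance at least $r$ from a set of measure at least $1/2$, so Gaussian isoperimetry gives
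\begin{equation}\label{eq:iso}
P(\mathcal B_S)\le e^{-r^2/2}\le e^{-c\eta sL}.
\end{equation}

\medskip
\emph{Step 5: the short-range part creates a margin.} Let $\mathcal R$ be the event that, for some $t$, the set $\{v:\alpha_v\ge t\}$ has at most $q^4N$ elements and contains $s/4$ or more vertices of $S$. We show that
\begin{equation}\label{eq:rank}
P(\mathcal R)\le2e^{-c\eta sL}.
\end{equation}

By (A4), we may write $\alpha/\sqrt\eta=U+\xi$, with $\xi\sim N(0,\Sigma_*)$ independent of $U$. Condition on $U$, and put
\[
\Psi(t)=N^{-1}\sum_v\min\{1,(U_v+\xi_v-t)_+\},\qquad\bar\Psi(t)=\E\Psi(t).
\]
As a function of a standard Gaussian vector, $\Psi(t)$ is Lipschitz with constant $(p^{\zeta/16}/N)^{1/2}$. Apply Gaussian concentration at the points where $\bar\Psi$ is a multiple of $q^4$, and use monotonicity in between. Then $\sup_t|\Psi(t)-\bar\Psi(t)|\le2q^4$, except with probability at most
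\[
2q^{-4}\exp(-q^8Np^{-\zeta/16}/2)\le e^{-sL},
\]
where we used \eqref{eq:g}. For each coordinate, a Gaussian shift and the Cauchy--Schwarz inequality, followed by Jensen's inequality over $v$, give
\[
\bar\Psi(t-x)\le e^{x^2/2}\,\bar\Psi(t)^{1/2}.
\]

Take $x=\sqrt{\log(1/q)}$. Outside the exceptional event, suppose at most $q^4N$ of the values $U_v+\xi_v$ reach $t$. Then $\bar\Psi(t)\le3q^4$, and so $\Psi(t-x)\le\sqrt3q^{3/2}+2q^4\le q$. Thus at most $qN$ values reach $t-x+1$. Since $\sqrt\eta(x-1)\ge2\mu$, the event $\mathcal R$ then implies $\mathcal B_S$. With \eqref{eq:iso}, this proves \eqref{eq:rank}.

\medskip
\emph{Step 6: the prior mass of $S$.} Fix $t>0$ and condition on the hyper-parameters. Given $\alpha$, the events $\{v\in E_t\}$ are independent. Their probabilities are $\psi(\alpha_v)$, where $\psi(x)$ is a nondecreasing function of $|T(x-\alpha_0)|$. So $\mathcal J=\{\psi\le q\}$ is an interval, possibly empty. Let $O=\{v:\alpha_v\notin\mathcal J\}$. We bound the probability of $\{|E_t\triangle S|\le s/4\}$ in three cases.
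\begin{itemize}
\item If $|O|>q^4N$, then $|E_t|$ dominates a binomial variable with mean at least $q^5N\ge8sL$. It is at most $2s$ with probability at most $e^{-sL}$.
\item If $|O\cap S|<s/2$, then $s/4$ or more vertices of $S\setminus O$ must lie in $E_t$. This has probability at most $2^sq^{s/4}$.
\item Otherwise $\mathcal J$ is nonempty, and $s/4$ or more vertices of $S$ have $\alpha_v$ on the same side of $\mathcal J$. Then $\mathcal R$ holds for $\alpha$ or for $-\alpha$.
\end{itemize}
By \eqref{eq:rank}, and because $\eta sL\ge s\ge cL^4$, condition \eqref{eq:small} holds with $D=c\eta sL\ge64AL$. Lemma~\ref{lem:lower} gives a vector $\theta_0$ supported on $S$ that is missed by $c\eta sL$.

Part (a) follows from $12\gamma g\ell\le s\le g\ell$ and \eqref{eq:g}. In part (b), the spectral gap and the degree bound imply that $H$ has diameter $O(L)$. Joining the walks places $S$ in a connected set of at most $C_0gL\le\bar s$ vertices, while $s\ge c\bar s$. \qed

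\bigskip
\noindent{\em Proof of Lemma~\ref{lem:frag}.}
By the minimax theorem, it suffices to find, for each probability distribution $\nu$ on the edges, a partition into blocks of size at most $m$ that cuts at most the stated $\nu$-mass. Let $d(v)=\sum_{e\ni v}\nu(e)$, so that $\sum_vd(v)=2$. Make each vertex with $d(v)=0$ a singleton. Group the others by the value of $\lfloor b^{-1}\log d(v)+U\rfloor$, with $U$ uniform on $[0,1]$.

An edge $uv$ of positive mass is cut with probability at most $b^{-1}|\log d(u)-\log d(v)|$. Since $\nu(uv)\le\min\{d(u),d(v)\}$, the expected mass cut is at most
\[
b^{-1}\sum_v\sum_{e\ni v}\nu(e)\log\frac{d(v)}{\nu(e)}\le b^{-1}\sum_vd(v)\log\Delta=2b^{-1}\log\Delta .
\]

Inside a group $W$, repeatedly remove a block $B$ of at most $m$ vertices that has fewer than $\delta|B|$ edges to the remaining vertices of $W$. Such a block exists by hypothesis. This cuts at most $\delta|W|$ edges, each of mass at most $e^b\min_Wd$. Summed over the groups, the additional mass is at most $2\delta e^b$. \qed

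\bigskip
\noindent{\em Proof of Theorem~\ref{thm:dich}.}
If (ii) holds, there are $\delta_p,\zeta_p\to0$ such that $G_p$ contains no $(\delta_p,p^{\zeta_p})$-expander for large $p$. Put $m=p^{\zeta_p}$. Lemma~\ref{lem:frag} with $b=\frac12\log(1/\delta_p)$ shows that $\phi(m)\to0$. The prior of Theorem~\ref{thm:general}(a) has $\Sigma\succeq\frac34I$, satisfies (A3), and gives (i) with $a_p=\log(2m)+\phi(m)L=o(L)$.

If (ii) fails, Theorem~\ref{thm:lower}(a) applies along a subsequence, with $\Sigma_*=I$. The posterior then misses some $\theta_0\in\Theta(s,g)$ by $c\eta sL$, whereas $a_ps+gL\le(a_p+C)s=o(sL)$. So (i) fails. \qed

\end{document}
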